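# Fully efficient cleaning of contaminated multivariate normal samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k\ge1$ of $n$ observations from a $p$-variate normal distribution with unknown mean and covariance have been replaced arbitrarily. We ask when a randomized procedure can turn these data into $(1-o(1))n$ observations on which normal-theory methods have their usual distributions. If all methods are to be protected at once, in total variation, this is possible if and only if $kp^2=o(n)$ and $k\log(2p)=o(\sqrt n)$. It is then achieved through an affine equivariant estimator that equals the sample mean and covariance on clean data with probability tending to one and, at samples in general position, keeps the breakdown point of an initial estimator. If only $J$ prescribed real statistics must keep their marginal distributions, the dimension plays no role. An adaptive deletion rule succeeds for arbitrary measurable statistics whenever $k\log n+\log J=o(\sqrt n)$. For the least favorable lists of statistics this condition is also necessary when $J\ge\exp(n^c)$ for some $c>0$. The procedures involve exhaustive search.

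*AMS subject classification:* 62F35, 62H12, 62B15.

*Key words and phrases:* adaptive trimming, efficient estimation, high breakdown point, Le Cam deficiency, random rotations, robust inference.

## 1 Introduction

A common way to carry out a robust multivariate analysis is to remove the suspicious observations and then apply classical methods to the rest. Rousseeuw and van Zomeren [22] remove points whose robust Mahalanobis distances exceed a fixed cut-off. Gervini [13] lets the data choose the cut-off, so that trimming vanishes asymptotically under normality while the breakdown point of the initial estimator is retained. His aim is an estimator on which principal components, discrimination and other methods can be based without loss of efficiency.

That aim requires more than efficiency on clean data and boundedness on contaminated data. The subsequent tests and confidence intervals should keep their levels, powers and lengths when outliers are present. In fixed dimension, the theory of shrinking neighborhoods [21] shows that $\sqrt n$ is the critical number of outliers for regular problems. It does not cover growing dimension or arbitrary statistics. Neither do minimax rates: covariance can be estimated in operator norm at the clean rate with order $\sqrt{np}$ outliers [7], but a bias far below the total error can invalidate a test.

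The closest results concern particular problems. For testing a mean with known covariance, Narayanan [20] and Canonne et al. [5] found the robust sample complexity up to logarithms; the clean testing rate survives about $\sqrt n$ adaptive outliers. Diakonikolas and Kane [11] showed that a constant fraction of outliers raises the cost of testing a covariance from order $p$ to order $p^2$. Again for known covariance, Chen et al. [8] recover the mean of the clean sample with error $(k+\sqrt{kp})/n$ up to logarithms, and Iverson et al. [16] give a matching lower bound on the sensitivity of accurate estimators. Repairing a sample, rather than an estimate, was studied for discrete distributions in [4].

We treat the normal model with unknown mean and covariance, and arbitrary subsequent analyses. There are two main results.

* One cleaned sample can serve *every* analysis at full efficiency exactly when $k$ is of smaller order than both $n/p^2$ and $\sqrt n/\log(2p)$ (Theorem 3). In particular, when $p$ is of order $\sqrt n$ or larger, no procedure can absorb even one outlier.
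* If the analyses are named in advance, the dimension disappears. Any $\exp(o(\sqrt n))$ real statistics can be protected together against $o(\sqrt n/\log n)$ outliers at full efficiency, even when $p>n$ (Theorem 1). No smoothness, moment or limit-distribution assumption is made on them. For lists of at least $\exp(n^c)$ statistics, both bounds are sharp (Theorem 4).

Thus in high dimension the choice of observations to discard must depend on the intended analysis.

Several devices are borrowed. Resampling given sufficient statistics appears in [1, 18]. The deletion rule combines resilience [23] with Lepskii's method [19]. Our estimator uses a nearest well-behaved sample, as in [8, 16], with a fallback in the spirit of cross-checking [15]. The lower bounds adapt fingerprinting and score arguments [2, 3] and hidden-direction contaminations [12].

## 2 The procedures

Let $\mathbf X$ be an $n\times p$ matrix with independent $N_p(\mu,\Sigma)$ rows, where $\Sigma$ is nonsingular. Let $\mathcal X_k(\mathbf X)$ be the set of matrices that differ from $\mathbf X$ in at most $k$ rows. An *attack* is a random element $\mathbf X^*$ of $\mathcal X_k(\mathbf X)$, which may depend on $\mathbf X$ and on the parameters. It is *oblivious* if the positions and the new values are independent of $\mathbf X$.

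A *cleaner* is a randomized map from $\mathbf X^*$ to an $m\times p$ matrix $\mathbf Y$, with $m\le n$. Its efficiency is $m/n$. For a list $\mathcal T=(T_1,\dots,T_J)$ of measurable real statistics of $m$ observations, put

$$\|\nu-\nu^*\|_{\mathcal T}=\max_{l\le J}\sup_y|\nu(T_l\le y)-\nu^*(T_l\le y)|.$$

We measure a cleaner by

$$\Delta_k=\sup d_{TV}\big(\mathcal L(\mathbf Y),N_p(\mu,\Sigma)^m\big),\qquad \Delta_k(\mathcal T)=\sup\big\|\mathcal L(\mathbf Y)-N_p(\mu,\Sigma)^m\big\|_{\mathcal T},$$

with suprema over all parameters and attacks. The infimum of $\Delta_k$ over cleaners is Le Cam's deficiency of the contaminated experiment relative to the clean one.

For a data matrix $\mathbf x$ and an index set $D$, let $\mathbf x_{-D}$ be $\mathbf x$ without the rows in $D$. Let $\nu_{\mathbf x,D}$ be the law of the first $m$ rows of $U\mathbf x_{-D}$, where $U$ is uniform among the rotations of $\mathbb R^{n-|D|}$ that fix the vector $\mathbf 1$ of ones. Write $\nu_{\mathbf x}=\nu_{\mathbf x,\emptyset}$. Such rotations preserve every normal sample distribution, so

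$$E\,\nu_{\mathbf X}=N_p(\mu,\Sigma)^m.\tag{1}$$

### 2.1 Adaptive deletion for a list of statistics

For $1\le m<n$, set $j_0=\lfloor(n-m)/4\rfloor$, $\lambda(0)=0$ and

$$\sigma=\sqrt{\frac{m}{n(n-m)}},\qquad \lambda(j)=C_0\,\sigma\,\{j\log(en/j)+\log J\},$$

where $C_0$ is a sufficiently large universal constant. Call a set $D$ with $|D|\le j_0$ *stable* for $\mathbf x$ if

$$\|\nu_{\mathbf x,E}-\nu_{\mathbf x,D}\|_{\mathcal T}\le2\lambda(|E|)\quad\text{for all }E\supset D\text{ with }|E|\le j_0.\tag{2}$$

Every set of size $j_0$ is stable. The cleaner deletes a smallest stable set $\hat D$ and draws $\mathbf Y$ from $\nu_{\mathbf x,\hat D}$. It does not use $k$.

### 2.2 An estimator of location and scatter

Write $\tilde x=(1,x^\top)^\top$. We identify a normal distribution $Q$ with its moment matrix $\Gamma=E_Q\tilde x\tilde x^\top$ and use the affine invariant discrepancy

$$\rho(Q,Q^*)=\|\Gamma^{-1/2}\Gamma^*\Gamma^{-1/2}-I\|_F.$$

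Let $P_{\mathbf x}$ be the empirical distribution of $\mathbf x$, and $Q_{\mathbf x}$ the normal distribution with the same mean and covariance. A *quadratic* is a polynomial of degree at most two. Fix $k$ and tuning constants $a,\tau>0$, and let $\psi(y)=\max(-\tau,\min(y,\tau))$. Call $\mathbf x$ *regular* if $Q_{\mathbf x}$ is nonsingular and the following hold.

(R1) $|P_{\mathbf x}(f>0)-Q_{\mathbf x}(f>0)|\le a$ for every quadratic $f$.

(R2) If $p\ge n^{1/10}$, then $\rho(Q_{\mathbf x},Q_{\mathbf x_{-D}})\le a/\sqrt n$ whenever $|D|\le2k$.

(R3) If $p<n^{1/10}$, then $|P_{\mathbf x}\psi(f)-Q_{\mathbf x}\psi(f)|\le a/\sqrt n$ for every quadratic $f$ with $Q_{\mathbf x}f^2\le4$.

Let $(t_{0n},V_{0n})$ be any affine equivariant initial estimator. If $\mathcal X_k(\mathbf x)$ contains a regular sample, choose one that differs from $\mathbf x$ in the fewest rows, and let $(t_n,V_n)$ be its mean and covariance. Otherwise let $(t_n,V_n)=(t_{0n},V_{0n})$.

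Ties are broken by a universally measurable rule, applied after the first $p+1$ affinely independent observations have been mapped to the standard simplex. This makes $(t_n,V_n)$ affine equivariant. The associated cleaner draws $\mathbf Y$ from the conditional law of $m$ normal observations out of $n$, given that all $n$ have mean $t_n$ and covariance $V_n$. Its output is arbitrary if $V_n$ is singular.

## 3 Finite-sample robustness

### 3.1 Prescribed statistics

**Theorem 1** *For every $p$, every $1\le m<n$ and every list $\mathcal T$ of $J$ statistics, the cleaner of Section 2.1 satisfies*

$$\Delta_k(\mathcal T)\le C\,\{k\log(en/k)+\log J\}\sqrt{\frac{m}{n(n-m)}}\qquad(1\le k\le n),\tag{3}$$

*where $C$ is universal. Moreover, with probability at least $1-1/n$, it deletes at most $k$ observations from every $\mathbf X^*\in\mathcal X_k(\mathbf X)$, for all $0\le k\le(n-m)/8$. In particular it then deletes nothing from $\mathbf X$.*

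**Remark.** The bound holds at every parameter value, so it preserves whole power functions and sampling distributions. It applies to largest-root tests, to statistics computed after model selection, and to maxima used for simultaneous inference.

The proof rests on the following lemma. Let $\mathbb G=\{O\in SO(n):O\mathbf 1=\mathbf 1\}$, and let $O_D$ denote the rows of $O$ indexed by $D$.

**Lemma 1** *Let $O$ be uniform on $\mathbb G$. Let $M$ and $D$ be disjoint, with $|M|=m\ge1$ and $1\le|D|=j\le(n-m)/4$. For every function $f$ of $O_M$ with values in $[0,1]$ and every $h\ge j$,*

$$P\big(|E(f\mid O_D)-Ef|>Ch\sigma\big)\le2e^{-h}.$$

Lemma 1 is related to the sampling theorem of Klartag and Regev [17] for random subspaces. We prove it by integrating a Fisher information inequality along the heat flow, a method used on the sphere in [6].

### 3.2 Breakdown point

Say that an estimator *resists* $j$ replacements at $\mathbf x$ if, over $\mathcal X_j(\mathbf x)$, its location part is bounded and the eigenvalues of its scatter part stay away from $0$ and $\infty$. We use the usual condition:

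(GP) No hyperplane contains more than $p$ points of $\mathbf x$.

**Theorem 2** *Assume (GP), $n\ge3(p+1)$, $k\le n/20$ and $a\le1/20$. If $(t_{0n},V_{0n})$ resists $j\le n/2$ replacements at $\mathbf x$, so does $(t_n,V_n)$.*

## 4 Asymptotics under contaminated normal models

### 4.1 Protecting all statistics

Let $p=p_n\ge1$ and $k=k_n\ge1$ be arbitrary sequences, and consider the conditions

(D) $kp^2/n\to0$.

(L) $k\log(2p)/\sqrt n\to0$.

**Theorem 3**

1. *Under (D) and (L), one can choose $a\to0$, $\tau$ and $m$, with $m/n\to1$, so that the cleaner of Section 2.2 has $\Delta_k\to0$. Uniformly in the parameters, $(t_n,V_n)(\mathbf X)$ equals the sample mean and covariance with probability tending to one, and*
$$\sup_{\mathbf X^*\in\mathcal X_k(\mathbf X)}\rho\big(Q_{\mathbf X},N_p(t_n(\mathbf X^*),V_n(\mathbf X^*))\big)=o_P(n^{-1/2}).\tag{4}$$
2. *If some sequence of cleaners has $\liminf m/n>0$ and $\Delta_k\to0$, then (D) and (L) hold. This remains true if only oblivious attacks are allowed.*

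**Remark.** The transition is abrupt: if $\Delta_k\to0$ is possible at some positive efficiency, it is possible at full efficiency. Part 2 places no equivariance or regularity restriction on the cleaner.

The two conditions have different causes. Condition (D) comes from outliers that look like ordinary observations, to which an accurate estimator must respond. Condition (L) comes from outliers lying about $\sqrt{\log p}$ standard deviations out in a direction that cannot be identified.

### 4.2 Protecting a list

**Theorem 4** *Let $k=k_n\ge1$ and $J=J_n\ge1$.*

1. *If $k\log n+\log J=o(\sqrt n)$, there is a sequence $m$ with $m/n\to1$ such that $\Delta_k(\mathcal T)\to0$ is attainable for all sequences of dimensions and of lists of at most $J$ statistics.*
2. *If this is attainable for all such sequences with $\liminf m/n>0$, even against oblivious attacks only, then $k\log(2+\log J)+\log J=o(\sqrt n)$.*

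*The two conditions coincide when $J\ge\exp(n^c)$ for some fixed $c>0$.*

For shorter lists a logarithmic gap remains. For a single arbitrary statistic we prove that $o(\sqrt n/\log n)$ outliers can be absorbed and that order $\sqrt n$ cannot in general. We do not settle the range in between, and we make no claim about fast computation.

## A Proofs

The letters $C,c$ denote positive constants that may change from line to line. They are universal except in Lemma 4. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Proof of Lemma 1** Let $g$ be a function of $O_D$ with $Eg=1$ and $1/2\le g\le e^h$. Put $L=E(g\mid O_M)$ and $\operatorname{Ent}(u)=Eu\log u$. We first show that

$$\operatorname{Ent}(L)\le Ch\sigma^2\operatorname{Ent}(g).\tag{20}$$

For smooth $u$, define $\nabla u$ in the Lie algebra $\{\Xi=-\Xi^\top:\Xi\mathbf 1=0\}$ by $\frac{d}{ds}u(Oe^{s\Xi})|_{s=0}=\langle\nabla u(O),\Xi\rangle$. Put $\mathcal I(u)=E\|\nabla u\|_F^2/u$.

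Conditioning on a set of rows amounts to averaging over left multiplication by a subgroup. It therefore commutes with $\nabla$ and with the heat semigroup $(P_s)$ of the bi-invariant metric. The semigroup preserves the assumptions on $g$, and $\operatorname{Ent}(u)=\int_0^\infty\mathcal I(P_su)\,ds$. So it suffices to prove $\mathcal I(L)\le Ch\sigma^2\mathcal I(g)$ for smooth $g$.

Let $\Pi_M$ and $\Pi_D$ be the projections onto the spans of the rows of $O_M$ and $O_D$, after $\mathbf 1/n$ is subtracted from each row. The Gram matrix of all the centered rows is $I-\mathbf 1\mathbf 1^\top/n$. Hence

$$\omega:=\|\Pi_M\Pi_D\|^2=\frac{mj}{(n-m)(n-j)}\le\min\Big\{\frac43j\sigma^2,\ \frac m{3n}\Big\}.$$

Write $\tilde E$ for expectation under the density $g$. We need two bounds:

$$\|\tilde E(\Pi_M\mid O_D)\|\le\frac{2m}n,\qquad \|\tilde E(\Pi_D\mid O_M)\|\le\kappa:=\frac{Ch}{n-m}.\tag{21}$$

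For the first, the tilt does not change the conditional law given $O_D$. By symmetry the conditional expectation is block diagonal. It is at most $\omega$ on the range of $\Pi_D$, and it is a scalar at most $m/(n-1-j)$ on the complement of that range in $\mathbf 1^\perp$.

For the second, take a unit vector $w\perp\mathbf 1$ and put $w_2=(I-\Pi_M)w$. Then $|\Pi_Dw|^2\le2\omega+2|\Pi_Dw_2|^2$. Let $d=n-m-1$. Under the uniform law given $O_M$, the variable $|\Pi_Dw_2|^2$ is distributed as $|w_2|^2z^\top Kz$, where $z$ is uniform on the unit sphere of $\mathbb R^d$ and $0\preceq K\preceq I$ has rank at most $j$. If $\zeta$ is standard normal in $\mathbb R^d$, Jensen's inequality gives

$$E\exp(d\,z^\top Kz/4)\le E\exp(\zeta^\top K\zeta/4)\le2^{j/2}.$$

The tilted conditional density is $g/L\le2e^h$. Thus $\tilde E(|\Pi_Dw_2|^2\mid O_M)\le(4/d)\log(2e^h2^{j/2})$, which proves (21).

Now let $S=\nabla g/g$. It is a function of $O_D$, and $\nabla L/L=\tilde E(S\mid O_M)$. Since $g$ depends only on $O_D$, we have $(I-\Pi_D)S(I-\Pi_D)=0$. Therefore

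$$\Pi_MS=(\Pi_MS)\Pi_D+\Pi_M\Pi_DS(I-\Pi_D).$$

Likewise $(I-\Pi_M)\nabla L(I-\Pi_M)=0$, so that $\|\nabla L\|_F^2\le2\|\Pi_M\nabla L\|_F^2$. For a random matrix $A$ and a random projection $\Pi$, the Cauchy–Schwarz inequality gives $\|E(A\Pi)\|_F^2\le\|E\Pi\|\,E\|A\|_F^2$. Applying this conditionally on $O_M$ and using (21),

$$\mathcal I(L)\le4\kappa\,\tilde E\|\Pi_MS\|_F^2+4\omega\,\tilde E\|S\|_F^2\le\Big(\frac{8\kappa m}n+4\omega\Big)\mathcal I(g)\le Ch\sigma^2\mathcal I(g).$$

This proves (20).

Finally, let $B$ be an event determined by $O_D$ with $P(B)\ge e^{-h}$, and take $g=(1+1_B/P(B))/2$. Then $\operatorname{Ent}(g)\le h$. Pinsker's inequality and (20) give

$$|E(f\mid B)-Ef|=2|Ef(L-1)|\le Ch\sigma.$$

Applying this to the upper and lower tail events of $E(f\mid O_D)$ proves the lemma. □

**Proof of Theorem 1** We claim that, with probability at least $1-1/n$,

$$\|\nu_{\mathbf X,D}-\nu_{\mathbf X}\|_{\mathcal T}\le\lambda(|D|)\quad\text{for all }|D|\le j_0.\tag{22}$$

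We may replace $\mathbf X$ by $O\mathbf X$, with $O$ independent and uniform on $\mathbb G$, and condition on $\mathbf X$. Note that $\nu_{O\mathbf X}=\nu_{\mathbf X}$.

Fix $D$ of size $j\ge1$, and let $M$ consist of the first $m$ indices outside $D$. For a measurable set $A$ and $f=1\{O_M\mathbf X\in A\}$,

$$Ef=\nu_{\mathbf X}(A),\qquad E(f\mid O_D)=\nu_{O\mathbf X,D}(A).$$

Apply Lemma 1 with $h=4j\log(en/j)+\log J$ to the events $\{T_l\le y\}$ and $\{T_l<y\}$, where $y$ ranges over the quantiles of $T_l$ under $\nu_{\mathbf X}$ at levels $1/n,\dots,(n-1)/n$. The total failure probability is at most

$$\sum_{j\le j_0}4n(en/j)^{-3j}\le1/n.$$

Passing from these quantiles to all $y$ costs $1/n\le\sigma$. This proves (22) when $C_0$ is large enough.

Assume (22), let $k\le(n-m)/8$, and let $B$ be the set of rows changed in $\mathbf X^*\in\mathcal X_k(\mathbf X)$. For $E\supset B$ we have $\nu_{\mathbf X^*,E}=\nu_{\mathbf X,E}$. By (22), $B$ is stable for $\mathbf X^*$, so $|\hat D|\le k$. Taking $E=\hat D\cup B$ in (2) and (22) gives

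$$\|\nu_{\mathbf X^*,\hat D}-\nu_{\mathbf X}\|_{\mathcal T}\le3\lambda(2k).$$

Averaging and using (1), we obtain $\Delta_k(\mathcal T)\le3\lambda(2k)+1/n$. If $k>(n-m)/8$, then $k\sigma\ge1/12$ and (3) is trivial. □

**Proof of Theorem 2** It suffices to treat the case where a regular sample $\mathbf y$ is selected. This sample contains at least $0.45n$ of the original points. By (R1), $Q_{\mathbf y}$ gives mass at least $0.4$ to a fixed open ball containing $\mathbf x$. This bounds the largest eigenvalue of $V_n$, and then bounds $t_n$.

Let $\lambda$ be the smallest eigenvalue of $V_n$, with unit eigenvector $e$. The slab $\{y:|e^\top(y-t_n)|<3\sqrt\lambda\}$ has $Q_{\mathbf y}$-mass above $0.99$. By (R1) it contains at least $0.94n$ points of $\mathbf y$, hence at least $0.39n\ge p+1$ original points. By (GP), its width is bounded below. □

The next two lemmas prepare the proof of Theorem 3. Write $H^2(Q,Q^*)=\int(\sqrt{dQ}-\sqrt{dQ^*})^2$, and $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

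**Lemma 2** *Let $Q,Q^*$ be nonsingular normal distributions, $\rho=\rho(Q,Q^*)$, and $\phi(y)=y-\psi(y)$.*

1. *Every quadratic satisfies $\|f\|_{Q^*}\le(1+2\rho)\|f\|_Q$.*
2. *Some quadratic has $\|f\|_Q=\sqrt2$ and $Q^*f-Qf=\rho$.*
3. *If $\rho\le1/2$ and $f$ is a quadratic with $\|f\|_Q\le3$, then $\|\phi(f)\|_Q\le Ce^{-c\tau}$ and $|Q^*\phi(f)-Q\phi(f)|\le C\rho e^{-c\tau}$.*

**Proof** Standardize so that $Q=N_p(0,I)$. Write $f=b+\tilde x^\top U\tilde x-\operatorname{tr}U$, where $U$ is symmetric with top left entry zero. Then $\|f\|_Q^2=b^2+2\|U\|_F^2$. Under $Q^*$, the mean of $f$ is $b+\langle U,\Gamma^*-I\rangle$, and its variance is at most $2\operatorname{tr}(U\Gamma^*U\Gamma^*)\le2(1+\rho)^2\|U\|_F^2$. This gives part 1. For part 2 take $b=0$ and $U=(\Gamma^*-I)/\rho$, the case $\rho=0$ being trivial.

A quadratic with bounded $L^2$ norm under a normal law has uniformly exponential tails. So $\phi(f)$ has norm at most $Ce^{-c\tau}$ under both laws. For every function $u$,

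$$|Q^*u-Qu|\le H(Q,Q^*)\,(\|u\|_Q+\|u\|_{Q^*}).\tag{23}$$

Part 3 follows because $H^2\le KL(Q^*\|Q)=\frac12\{\operatorname{tr}(\Gamma^*-I)-\log\det\Gamma^*\}\le C\rho^2$. □

**Lemma 3** *If $n-m\ge2p+20$ and $\rho=\rho(Q_{\mathbf x},Q_{\mathbf x^*})\le1/2$, then $d_{TV}(\nu_{\mathbf x},\nu_{\mathbf x^*})\le Cn\rho/\sqrt{n-m}$.*

**Proof** The law $\nu_{\mathbf x}$ is the conditional law of $m$ normal observations given the moment matrix $\Gamma$ of all $n$. From the normal and Wishart densities, its density is a constant times

$$(\det R)^{(n-m-p-2)/2}(\det\Gamma)^{-(n-p-2)/2}\,1\{R\succ0\},\qquad R=n\Gamma-\sum_{i\le m}\tilde y_i\tilde y_i^\top.$$

This is twice continuously differentiable in $\Gamma$ and has compact support.

Consider the segment from $\Gamma$ to $\Gamma^*$, and standardize so that the current point is $I$. The velocity $W$ then has $\|W\|_F\le2\rho$. Differentiating the log density twice shows that the Fisher information is at most

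$$\tfrac12(n-m)n^2E\operatorname{tr}\{(R^{-1}W)^2\}\le2(n-m)n^2\rho^2E\|R^{-1}\|^2.$$

To bound the expectation, realize the conditional law by standardizing a $N_p(0,I)$ sample. Let $\hat\Gamma$ be the moment matrix of this sample, and let $R_0=\sum_{i>m}\tilde x_i\tilde x_i^\top$. Then $\|R^{-1}\|\le\|\hat\Gamma\|\,\|R_0^{-1}\|$. If $\bar x_0$ and $S_0$ are the mean and the centered sum of squares of the last $n-m$ rows, then

$$\|R_0^{-1}\|\le(1+|\bar x_0|)^2\max\{(n-m)^{-1},\|S_0^{-1}\|\}.$$

For a standard Gaussian $p\times d$ matrix $Z$ with $d\ge p+4$, we have $P(\|Z\|>\sqrt d+\sqrt p+u)\le e^{-u^2/2}$ for $u>0$ [10]. For $u\ge1$, its pseudoinverse satisfies $P\{\|Z^\dagger\|\ge eu\sqrt d/(d-p+1)\}\le u^{-(d-p+1)}$ [14, Proposition 10.4]. These bounds give $E\|\hat\Gamma\|^4\le C$ and $E\|R_0^{-1}\|^4\le C(n-m)^{-4}$.

So the Fisher information is at most $Cn^2\rho^2/(n-m)$ along the segment. The integral of its square root bounds the total variation distance. □

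**Proof of Theorem 3, part 1** Take $\tau=(\sqrt n\log(2p)/k)^{1/2}$. By (L), $\tau/\log(2p)\to\infty$ and $k\tau/\sqrt n\to0$.

*Step 1: $\mathbf X$ is regular with probability tending to one, for some $a\to0$.* By invariance, let the rows have law $P=N_p(0,I)$. Then $\rho(P,Q_{\mathbf X})=O_P(p/\sqrt n)$. It suffices to show that the supremum in (R1) is $o_P(1)$, and that the one in (R2) or (R3), as applicable, is $o_P(n^{-1/2})$.

The sets $\{f>0\}$ have VC dimension at most $3p^2$. So the supremum in (R1) is $O_P(p/\sqrt n)$ [25], which tends to zero by (D).

For (R2), fix $D$ of size $j$, and let $Z$ have rows $\tilde x_i^\top$, $i\in D$. With probability at least $1/2$,

$$\|Z^\top Z-jI\|_F\le Cp\sqrt j,\qquad\|Z\|\le C(\sqrt p+\sqrt j).$$

By Gaussian concentration, $Z$ is within Frobenius distance $C\sqrt{j\log n}$ of a matrix with these properties, except with probability $n^{-3j}$. Hence, with probability tending to one,

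$$\|Z^\top Z-jI\|_F\le C(p\sqrt j+j\log n)$$

for all $D$ simultaneously. Deleting $D$ changes the moment matrix $\hat\Gamma$ by $(j\hat\Gamma-Z^\top Z)/(n-j)$. The supremum in (R2) is therefore $O_P((p\sqrt k+k\log n)/n)$. This is $o_P(n^{-1/2})$ by (D) and (L), since $p\ge n^{1/10}$.

For (R3), note that $P_{\mathbf X}f=Q_{\mathbf X}f$ for quadratics, so $\psi$ may be replaced by $\phi$. By Lemma 2 it suffices to consider $\|f\|_P\le3$, and

$$\sup_f|Q_{\mathbf X}\phi(f)-P\phi(f)|=O_P(pe^{-c\tau}/\sqrt n)=o_P(n^{-1/2}).$$

It remains to bound $(P_{\mathbf X}-P)\phi(f)$. We use [9, Corollary 5.1]. Suppose that a pointwise measurable class has envelope $F$, uniform covering numbers at most $(A/\epsilon)^v$ at radius $\epsilon\|F\|$, and $L^2(P)$ norms at most $s\le\|F\|_P$. Then the expected supremum of its empirical process is at most

$$C\Big\{s\sqrt{v\ell}+v\ell\,\big(E\max_{i\le n}F^2(x_i)\big)^{1/2}/\sqrt n\Big\},\qquad\ell=\log(A\|F\|_P/s).$$

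The functions $\phi(f)$ are monotone transforms of elements of a vector space of dimension at most $3p^2$. By [25, Section 2.6] we may take $v=Cp^2$ and $A=C$. We may also take $F=C(p+|x|^2)$ and $s=\max(Ce^{-c\tau},1/n)$. The bound becomes

$$C\big\{ps\sqrt{\log(Cp/s)}+p^2(p+\log n)(\log n)/\sqrt n\big\},$$

which tends to zero because $p<n^{1/10}$ and $\tau/\log(2p)\to\infty$.

*Step 2: nearby regular samples have nearby fits.* Let $\mathbf x$ and $\mathbf y$ be regular and differ in at most $2k$ rows. Put $Q=Q_{\mathbf x}$, $Q^*=Q_{\mathbf y}$ and $\rho=\rho(Q,Q^*)$. We show that, for large $n$,

$$\rho\le b_n/\sqrt n,\qquad b_n=C(a+k\tau/\sqrt n)\to0.\tag{24}$$

If $p\ge n^{1/10}$, apply (R2) to both samples, with $D$ the set of rows where they differ. Both fits are within $a/\sqrt n$ of the fit to the common rows, which gives (24).

If $p<n^{1/10}$, apply (R1) to the log likelihood ratio of $Q$ and $Q^*$, which is a quadratic. This gives $d_{TV}(Q,Q^*)\le2a+2k/n$, so $H(Q,Q^*)\to0$. Let $f$ be as in part 2 of Lemma 2. By (23), $\rho\le CH(Q,Q^*)(1+\rho)$. Hence $\rho\to0$, and eventually $\|f\|_{Q^*}\le2$. Now (R3) and Lemma 2 give

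$$\rho=(Q^*-Q)\psi(f)+(Q^*-Q)\phi(f)\le\frac{2a}{\sqrt n}+\frac{4k\tau}n+C\rho e^{-c\tau},$$

and (24) follows.

*Step 3: conclusion.* If $\mathbf X$ is regular, the estimator computed from $\mathbf X$ is its sample mean and covariance. For any $\mathbf X^*\in\mathcal X_k(\mathbf X)$, the selected sample differs from $\mathbf X$ in at most $2k$ rows, so (24) proves (4).

Choose $n-m=\lceil b_nn\rceil+2p+20$. Then $m/n\to1$. Lemma 3 and (1) give $\Delta_k\le C\sqrt{b_n}+P(\mathbf X\text{ is not regular})\to0$. □

All the lower bounds follow from one lemma.

**Lemma 4** *Let $\liminf m/n>0$, and fix $\kappa\in(0,1]$. In each of the following cases there are lists $\mathcal T$ for which no sequence of cleaners has $\Delta_k(\mathcal T)\to0$, even against oblivious attacks.*

1. *$p=1$ and $k\ge\kappa\sqrt n$. One statistic suffices.*
2. *$p=2s$, $s\to\infty$ and $\kappa n\le ks^2\le n$. At most $e^{Cks}$ statistics suffice, with $C$ universal.*
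3. *$p\to\infty$, $p\le\sqrt n$ and $k\log p\ge\kappa\sqrt n$. At most $2^p$ statistics suffice.*

**Proof** In each case, suppose that $\delta=\Delta_k(\mathcal T)\to0$. If $\varepsilon\le k/(2n)$ and $n\varepsilon\to\infty$, a sample from $(1-\varepsilon)Q+\varepsilon F$ has at most $k$ outliers with probability tending to one. So the cleaner must also succeed on such samples.

*Part 1.* Put $\varepsilon=\kappa/(2\sqrt n)$. Since $d_{TV}(N(0,1),N(\varepsilon,1))\le\varepsilon$, these two laws have a common $\varepsilon$-contamination. Under it, the mean of $\mathbf Y$ would be close in law to both $N(0,1/m)$ and $N(\varepsilon,1/m)$, which is impossible.

*Part 2.* We may assume that the cleaner first permutes its input at random. Write an observation as $(u,w)$, where $w=Bu+\xi$ and $u,\xi$ are independent $N_s(0,I)$ vectors. Give the entries of $B$ independent $N(0,\beta^2)$ priors, with $\beta=10/\sqrt m$.

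Let $\hat B$ be the average of $wu^\top$ over the rows of $\mathbf Y$. Let $G$ have entry $1$ where $\hat B$ is positive, and $-1$ elsewhere. Write $G=G_1+G_2$, where $G_2$ collects the singular values above $s^{3/4}$. The list $\mathcal T$ consists of the entries of $\hat B$ and the statistics $\langle G_1,\sum_{i\le k}a_ib_i^\top\rangle$. Here $a_i,b_i\in\mathbb Z^s$, with $\sum|a_i|^2\le4ks$ and $\sum|b_i|^2\le4ks$. There are at most $e^{Cks}$ such statistics.

We first show that the output is correlated with the input. If $\mathbf Y$ were exactly normal, then $E(\hat B_{ab}-B_{ab})^2\le2/m$ for large $n$, and so

$$EB_{ab}G_{ab}\ge E|B_{ab}|-2\sqrt{2/m}\ge\beta/2.$$

For the actual cleaner, run on clean data, the left side is thus at least $\beta/3$. The score for $B$ is $Z=\sum_{i\le n}\xi_iu_i^\top$. Integration by parts in the prior gives

$$E\langle G,Z\rangle=\beta^{-2}E\langle G,B\rangle\ge cs^2\sqrt n.$$

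The nuclear norm of $G_2$ is at most $s^{5/4}$, and $E\|Z\|\le C\sqrt{ns}$. Hence also $E\langle G_1,Z\rangle\ge cs^2\sqrt n$.

Round each coordinate of $\xi_i$ and $u_i$ to a neighboring integer, independently and without bias, obtaining $\xi_i^\circ$ and $u_i^\circ$. Put

$$W=\sum_{i\le k}\xi_i^\circ u_i^{\circ\top},\qquad T=\langle G_1,W\rangle/(s\sqrt k).$$

By exchangeability, $ET\ge c\sqrt{ks^2/n}\ge c_1$ for a constant $c_1>0$.

Next we control the tails of $T$. The input contains $\lfloor n/k\rfloor$ disjoint blocks of size $k$, which are independent given $B$, and $G$ has entropy at most $s^2\log2$. So the conditional mutual information satisfies

$$I(G;W\mid B)\le s^2\log2/\lfloor n/k\rfloor\le2.$$

For fixed $G_1$ we have $\|G_1\|_F\le s$ and $\|G_1\|\le s^{3/4}$. The rounded coordinates are independent, centered and sub-Gaussian. Integrating first over the $\xi_i^\circ$ and then over the $u_i^\circ$ therefore gives

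$$E_We^{tT}\le e^{Ct^2}\qquad(|t|\le cs^{1/4}).$$

Fix $t>0$ and put $A=Ct$. The variational inequality for relative entropy gives, for large $n$,

$$E(|T|-A)_+\le\{2+\log(1+2e^{Ct^2-tA})\}/t\le4/t.$$

Let $T_0$ be defined like $T$, but with $G_1$ computed from an independent exact normal sample with parameter $B$. Then $ET_0=0$, and $T_0$ obeys the same tail bound.

Now condition on $B$, on the first $k$ observations and on their roundings. The input is then a normal sample in which $k$ rows have been replaced by fixed points. With probability tending to one, $\langle G_1,W\rangle$ is one of the listed statistics. So the laws of $T$ and $T_0$ are within $\delta+o(1)$ in Kolmogorov distance. Truncating both variables at $\pm A$ gives

$$c_1\le ET-ET_0\le2A(\delta+o(1))+8/t.$$

This is a contradiction for large fixed $t$.

*Part 3.* Put $r^2=\frac12\log p$, $\gamma=\kappa/(4\sqrt n)$ and $\varepsilon=\gamma/r^2$, so that $\varepsilon\le k/(2n)$. Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$ and let $P_0=N_p(0,I)$. We compare

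$$F_v=(1-\varepsilon)P_0+\tfrac\varepsilon2\{N_p(rv,I)+N_p(-rv,I)\},\qquad F_v^\circ=N_p(0,I+\gamma vv^\top).$$

Let $G$ be $m^{-1/2}\mathbf Y^\top\mathbf Y$ with its diagonal set to zero, and replace it by $0$ if $\|G\|_F>4p$. The list consists of the statistics $T_v=v^\top Gv$.

For an exact sample from $P_0$ or $F_v^\circ$, the truncation occurs with probability tending to zero [10]. Without truncation,

$$T_v=m^{-1/2}\sum_{i\le m}\{\langle v,y_i\rangle^2-|y_i|^2/p\}.$$

Pass to a subsequence along which $\sqrt m\gamma\to\lambda>0$. The central limit theorem and $\delta\to0$ imply

$$T_v\Rightarrow N(0,2)\ \text{ for input from }F_v,\qquad T_v\Rightarrow N(\lambda,2)\ \text{ for input from }F_v^\circ.\tag{25}$$

We show that the two means, averaged over $v$, differ by $o(1)$ and that the two second moments are bounded. This contradicts (25).

Let $L_v$ be the likelihood ratio of $F_v^n$ or of $(F_v^\circ)^n$ with respect to $P_0^n$. In what follows, $E_0$ averages over input from $P_0^n$, the cleaner's randomization and an independent $v$. For an independent copy $v^*$ and $z=\langle v,v^*\rangle$, the inner product of $L_v$ and $L_{v^*}$ in $L^2(P_0^n)$ is

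$$\Phi(z)=\{1+\varepsilon^2(\cosh(r^2z)-1)\}^n\qquad\text{or}\qquad\Phi(z)=(1-\gamma^2z^2)^{-n/2},$$

respectively. Write $\Phi(z)=\sum_lc_lz^l$, where $c_l\ge0$ and only even $l$ occur. The component $L_{v,l}$ of Hermite degree $l$ has inner product kernel $c_lz^l$. In both models,

$$L_{v,0}=1,\qquad L_{v,2}=\frac\gamma2\sum_{i\le n}H_2(\langle v,x_i\rangle),$$

where $H_l$ is the monic Hermite polynomial. Also $c_2\le C$, $\Phi(r^{-2})\le C$ and $\Phi(1)\le Ce^{\sqrt p}$.

For $j\in\{2,4\}$, put $\Psi_j(z)=\sum_{l\ge j+2}c_lz^l$. It is at most $C(r^2z)^{j+2}$ when $|z|\le r^{-2}$, and $P(|z|>r^{-2})\le2e^{-p/(2r^4)}$. Thus $\|\Psi_j\|_2\le C(r^2/\sqrt p)^{j+2}$.

Let $\pi_j$ be the projection onto polynomials of degree at most $j$ in $v$, on the discrete cube. Its kernel $K_j(v,v^*)$ has $L^2$ norm at most $Cp^{j/2}$. Consequently

$$E_0\Big(\pi_j\sum_{l\ge j+2}L_{v,l}\Big)^2=E\,K_j(v,v^*)\Psi_j(z)\le Cr^{2j+4}/p\to0.\tag{26}$$

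For fixed $G$, the statistic $T_v$ has degree two in $v$. Its second moment over $v$ is at most $32$, so its fourth moment is bounded by hypercontractivity. By (26) with $j=2$, in both models

$$E_0T_vL_v=E_0T_v(1+L_{v,2})+o(1).$$

This proves the assertion on the means.

By (26) with $j=4$, the second moments are $E_0T_v^2L_{v,4}+O(1)$. For $F_v^\circ$ this is bounded, because $c_4\le C$. For $F_v$,

$$L_{v,4}=\frac{\gamma^2}4\sum_{i<i'}H_2(\langle v,x_i\rangle)H_2(\langle v,x_{i'}\rangle)+A_v,\qquad A_v=\frac{\varepsilon r^4}{24}\sum_iH_4(\langle v,x_i\rangle).$$

The first term has bounded $L^2$ norm. The kernel of $A_v$ is a nonnegative multiple of $z^4$ bounded by $\Psi_2$, so the argument for (26) gives $E_0(\pi_2T_v^2)A_v\to0$. The remaining part of $T_v^2$ is the sum of $G_{ab}G_{cd}v_av_bv_cv_d$ over distinct indices. Averaging over $v$ gives

$$|E_0(T_v^2-\pi_2T_v^2)A_v|\le\varepsilon r^4p^{-4}(4p)^2E_0\|\Xi\|,\tag{27}$$

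where $\Xi$ is the $p^2\times p^2$ matrix with entries $\Xi_{ab,cd}=\sum_ix_{ia}x_{ib}x_{ic}x_{id}$ for distinct indices, and zero otherwise.

For independent centered symmetric $d\times d$ matrices $\Xi_i$, with $d\ge2$, Tropp [24] proves

$$E\Big\|\sum\Xi_i\Big\|\le C\Big(\log d\,\Big\|\sum E\Xi_i^2\Big\|\Big)^{1/2}+C\log d\,\big(E\max_i\|\Xi_i\|^2\big)^{1/2}.$$

Here $\|E\Xi_i^2\|\le2p^2$ and $\|\Xi_i\|\le|x_i|^4$. Since $p\le\sqrt n$, we get $E_0\|\Xi\|\le Cp\sqrt n\log p$. So (27) is $O((\log p)^2/p)$, and the second moments are bounded. □

**Proof of Theorem 3, part 2** A cleaner in dimension $p$ yields one in any smaller dimension: append independent normal coordinates to the input and remove them from the output. We argue along subsequences.

Part 1 of Lemma 4 shows that $k=o(\sqrt n)$. If (D) fails, apply part 2 with $s=\min(\lfloor p/2\rfloor,\lfloor\sqrt{n/k}\rfloor)$. This $s$ tends to infinity, and $ks^2$ is of order $n$. Hence (D) holds, and eventually $p\le\sqrt n$. If (L) now fails, then $p\to\infty$ and part 3 gives a contradiction. □

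**Proof of Theorem 4** For part 1, let $b_n=(k\log n+\log J)/\sqrt n$ and $n-m=\lceil b_nn\rceil$. Then (3) is at most $C\sqrt{b_n}$.

For part 2, we again pass to subsequences. Part 1 of Lemma 4 gives $k=o(\sqrt n)$. If $\log J\ge\kappa\sqrt n$, apply part 2 of the lemma with one outlier and $s$ a small multiple of $\kappa\sqrt n$. Hence $\log J=o(\sqrt n)$. Finally, if $k\log(2+\log J)\ge\kappa\sqrt n$, then $J\to\infty$, and part 3 applies with $p=\lfloor\log_2J\rfloor$. □

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant, On the statistical complexity of sample amplification, *Ann. Statist.* **52** (2024).

[2] M. Bun, J. Ullman, S. Vadhan, Fingerprinting codes and the price of approximate differential privacy, *SIAM J. Comput.* **47** (2018), 1888-1938.

[3] T. T. Cai, Y. Wang, L. Zhang, Score attack: a lower bound technique for optimal differentially private learning, preprint, 2023.

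[4] C. L. Canonne, T. Gouleakis, R. Rubinfeld, Sampling correctors, *SIAM J. Comput.* **47** (2018), 1373-1423.

[5] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan, The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination, arXiv:2307.10273, 2023.

[6] E. A. Carlen, E. H. Lieb, M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, *J. Geom. Anal.* **14** (2004), 487-520.

[7] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, *Ann. Statist.* **46** (2018), 1932-1960.

[8] S. Chen, J. Ding, M. Majid, W. McKelvie, Computation-utility-privacy tradeoffs in Bayesian estimation, *in* "Proc. 58th ACM Symposium on Theory of Computing," 2026.

[9] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximation of suprema of empirical processes, *Ann. Statist.* **42** (2014), 1564-1597.

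[10] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, *in* "Handbook of the Geometry of Banach Spaces, Vol. I," pp. 317-366, North-Holland, Amsterdam, 2001.

[11] I. Diakonikolas, D. M. Kane, The sample complexity of robust covariance testing, arXiv:2012.15802.

[12] I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *in* "Proc. 58th IEEE Symposium on Foundations of Computer Science," 2017.

[13] D. Gervini, A robust and efficient adaptive reweighted estimator of multivariate location and scatter, *J. Multivariate Anal.* **84** (2003), 116-144.

[14] N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* **53** (2011), 217-288.

[15] X. He, A local breakdown property of robust tests in linear regression, *J. Multivariate Anal.* **38** (1991), 294-305.

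[16] V. Iverson, G. Kamath, A. Mouzakis, A. Smith, Robust statistical estimators with bounded empirical sensitivity, arXiv:2605.21860, 2026.

[17] B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *in* "Proc. 43rd ACM Symposium on Theory of Computing," 2011.

[18] Ø. Langsrud, Rotation tests, *Statist. Comput.* **15** (2005), 53-60.

[19] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35** (1990), 454-466.

[20] S. Narayanan, Private high-dimensional hypothesis testing, arXiv:2203.01537, 2022.

[21] H. Rieder, "Robust Asymptotic Statistics," Springer, New York, 1994.

[22] P. J. Rousseeuw, B. C. van Zomeren, Unmasking multivariate outliers and leverage points, *J. Amer. Statist. Assoc.* **85** (1990), 633-639.

[23] J. Steinhardt, M. Charikar, G. Valiant, Resilience: a criterion for learning in the presence of arbitrary outliers, *in* "Proc. 9th Innovations in Theoretical Computer Science Conference," 2018.

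[24] J. A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, *in* "High Dimensional Probability VII," pp. 173-202, Birkhäuser, 2016.

[25] A. W. van der Vaart, J. A. Wellner, "Weak Convergence and Empirical Processes," Springer, New York, 1996.
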